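# Exact Approximation Floors for Infinite Horizon Average Reward Constrained MDPs with General Parameterized Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret and constraint violation bounds for average reward Constrained Markov Decision Processes (CMDPs) with general parameterization contain terms that grow linearly in the horizon $T$. In the bounds of Bai, Mondal and Aggarwal, these are $T\sqrt\epsilon$ and $T\delta\sqrt\epsilon$, where $\epsilon$ is the transferred approximation error and $\delta$ is the Slater margin. We determine their optimal values under the same assumptions. The regret coefficient $\sqrt\epsilon$ is exact. The violation coefficient can be lowered to $\delta(\sqrt\epsilon-1+\sqrt{\epsilon+6\sqrt\epsilon+1})/4$ and no further. The lower bounds hold for every learner, although the policy class contains a strictly feasible policy and a nearly optimal feasible one. The hard instances have a half-space as their parameter set. If the parameter set is instead the whole space and $\epsilon<4/9$, every policy in the class is strictly feasible. The threshold $4/9$ is sharp.

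## 1 Introduction

In constrained Reinforcement Learning (RL), an agent maximizes its long-run reward while keeping a long-run cost above a threshold. When the state space is large, it searches over a parameterized class of policies, and its guarantees depend on how well that class approximates the problem.

Bai, Mondal and Aggarwal [1] gave the first guarantee of this kind for average reward CMDPs. Their primal-dual policy gradient method has
$$\mathbf E[\mathrm{Reg}_T]\le T\sqrt\epsilon+\tilde O(T^{4/5}),\qquad \mathbf E[\mathrm{Vio}_T]\le T\delta\sqrt\epsilon+\tilde O(T^{4/5}),\tag{1}$$
where $\epsilon=\epsilon_{\rm bias}$. Later actor-critic methods reach the square-root rate, again up to approximation terms [3, 4]. For fixed $\epsilon>0$, the linear terms dominate all these bounds. We call their coefficients *floors*.

A regret floor is natural when the class misses the optimal policy. The violation floor is harder to explain, because [1] assumes that the class contains a strictly feasible policy. One might expect a learner to give up some reward and become feasible. This paper shows that it cannot, and computes both floors. Define
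$$\varphi(t)=\tfrac14\big(t-1+\sqrt{t^2+6t+1}\big)=t-t^2+O(t^3).$$

| Result | Parameter set | Regret floor | Violation floor |
|---|---|---|---|
| Upper bound of [1] | Contains the iterates | $\sqrt\epsilon$ | $\delta\sqrt\epsilon$ |
| Upper bound, Theorem 1(a) | Contains a large ball | $\sqrt\epsilon$ | $\delta\varphi(\sqrt\epsilon)$ |
| Lower bound, Theorems 2 and 3(a) | Half-space | $\sqrt\epsilon$ | $\delta\varphi(\sqrt\epsilon)$ |
| Upper and lower bound, Theorems 1(b) and 3(b) | $\mathbb R^d$ | $\sqrt\epsilon$ | $\delta(\frac32\sqrt\epsilon-1)_+$ |

*Table 1: Floors for $\epsilon<1$. Theorem 2 covers all learners. Theorem 3 covers learners that play policies from the class and access it through an oracle.*

**Challenges and Contribution:** To our knowledge, these are the first lower bounds on the violation floor under the assumptions of [1]. They hold when the dimension, the mixing time and all regularity constants are polylogarithmic in $T$. The construction has to meet three requirements.

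- The approximation error is a mean square. An ordinary combination lock concentrates the gain of a whole trajectory in a few steps, which inflates that error by the length of the lock. We use a lock that pays for each correct symbol beyond a threshold. It remains exponentially hard to open, but every advantage is bounded by a single payment.
- The error must be small at every parameter, including the strictly feasible one, where advantages are much larger than $\sqrt\epsilon$. We confine the large advantages on the optimal trajectory to one state, where they are fitted almost exactly.
- The Fisher matrix must be uniformly non-degenerate on an unbounded set. We achieve this on a half-space. Theorem 1 shows that the whole space is impossible: there, a binding constraint forces $\epsilon\ge1$.

**Related work for unconstrained RL:** The transferred error was introduced in [5] and used for average reward regret in [2]. Together with Fisher non-degeneracy it gives gradient domination [7], and Lemma 3 is the two-sided form of that known inequality. Limitations of uniform Fisher non-degeneracy are studied in [8]. We claim no priority for the unconstrained content of Lemmas 3 and 4, whose arguments are standard. Hiding a rewarding path in a tree is the usual source of exponential lower bounds in RL [9, 10], and hiding a bump from a local oracle is classical [11]. We borrow both devices.

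**Related work for constrained RL:** Approximation terms appear in the violation bounds of parameterized primal-dual methods for both discounted [6] and average rewards [1, 3, 4]. Tabular methods have no such terms [13, 14]. Tightening the constraint is the usual route to zero violation [12]. Theorem 2 shows that, in the present setting, no such modification succeeds when the approximation error is controlled only along the optimal policy.

## 2 Formulation

We use the model of [1]. A finite CMDP has reward $r:\mathcal S\times\mathcal A\to[0,1]$ and cost $c:\mathcal S\times\mathcal A\to[-1,1]$. For a stationary policy $\pi$ and a function $g$, write $J_g^\pi$ for the long-run average of $g$ and $A_g^\pi$ for the advantage. Let $\nu^\pi$ be the stationary state-action distribution. Let $\pi^*$ maximize $J_r^\pi$ subject to $J_c^\pi\ge0$ over all stationary policies, and put $J^*=J_r^{\pi^*}$. Then
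$$\mathrm{Reg}_T=\sum_{t<T}\big(J^*-r(s_t,a_t)\big),\qquad \mathrm{Vio}_T=-\sum_{t<T}c(s_t,a_t).$$

The policy class is $\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^d$, and $J_g(\theta)=J_g^{\pi_\theta}$. The score is $\psi_\theta=\nabla_\theta\log\pi_\theta(a|s)$, and the Fisher matrix is $F(\theta)=\mathbf E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]$. Let $\omega_{g,\theta}$ minimize $\mathbf E_{\nu^{\pi_\theta}}[(\psi_\theta\cdot\omega-A_g^{\pi_\theta})^2]$, and define
$$\mathcal E(g,\theta,\pi)=\Big(\mathbf E_{\nu^\pi}\big[(\psi_\theta\cdot\omega_{g,\theta}-A_g^{\pi_\theta})^2\big]\Big)^{1/2}.$$

The assumptions of [1] are the following.

**Assumption 1.** Every stationary policy induces an irreducible aperiodic chain. For $\theta\in\Theta$, its $\ell_1$ distance from stationarity is at most $1/4$ after $t_{\rm mix}$ steps.

**Assumption 2.** Some $\bar\theta\in\Theta$ has $J_c(\bar\theta)\ge\delta$, where $\delta\in(0,1)$.

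**Assumption 3.** On $\Theta$, the score has norm at most $G$ and is $B$-Lipschitz. The functions $J_r$ and $J_c$ are $L$-smooth.

**Assumption 4.** $\mathcal E(r+\lambda c,\theta,\pi^*)\le\sqrt\epsilon$ for all $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$.

**Assumption 5.** $F(\theta)\succeq\mu_FI$ for all $\theta\in\Theta$, where $\mu_F>0$.

Our upper bounds need Assumption 4 for one optimal policy. Our hard instances satisfy it for every optimal policy.

**Definition 1.** The *depth* of $\theta\in\Theta$ is its distance from $\mathbb R^d\setminus\Theta$.

The algorithm of [1] does not project onto $\Theta$, so (1) presupposes that the iterates stay in $\Theta$. The companion paper [2] takes $\Theta=\mathbb R^d$. In our hard instances, the initial parameter may have arbitrarily large depth.

**Definition 2.** A *general learner* is any randomized, history-dependent rule for choosing actions. It knows the transitions and the policy class. It observes rewards and costs, and may also evaluate them at $T$ further state-action pairs.

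A *parametric learner* knows the CMDP. At each step it chooses some $\theta_t$ and draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$. It accesses the class through at most $T$ oracle calls, each returning $\pi_\theta$ and all its derivatives at a chosen $\theta$.

Parametric learners include the algorithm of [1], as well as gradient, natural gradient and higher-order methods with exact derivatives.

## 3 Proposed Construction

Fix an integer $q\ge12$, and put $X=4/\delta$ and $\sigma(u)=1/(1+e^{-u})$. A *scheme* is a family indexed by a hidden key $z$. Each member consists of a transition kernel, a policy class on the half-space
$$\Theta=\{\theta:\theta_0\le\ln q\},$$
and two indicators $m_1,m_2:\mathcal S\times\mathcal A\to\{0,1\}$ with $m_1m_2=0$. A step with $m_1+m_2=1$ is a *hit*. Write $M_i=J_{m_i}$. We require four properties.

**(P1)** The value $M^*=\max_\pi M_1^\pi$ does not depend on $z$. It is attained by a policy with $M_2=0$.

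**(P2)** $\Theta$ contains a parameter with $M_1\ge1-6/q$, one with $M_2\ge1-6/q$, and one with $M_1+M_2\le2/q$.

**(P3)** Let $g=x_0+x_1m_1+x_2m_2$ with $|x_1|,|x_2|\le X$. Then $\mathcal E(g,\theta,\pi)\le|x_1|+1/q$ for all $\theta\in\Theta$ and all $\pi$ with $M_1^\pi=M^*$.

**(P4)** Suppose $r$ and $c$ are affine in $(m_1,m_2)$, with coefficients independent of $z$. For uniform $z$, every learner of the specified type makes at most $3T/q$ hits in expectation.

The point of (P3) is that the bound does not involve $x_2$. Hits of the second kind can therefore supply a large Slater margin without raising the approximation error.

### 3.1 The tree scheme

Set
$$H=3q\lceil\ln(2qT)\rceil,\quad k=\frac{2H}q,\quad K=\frac{2\ln q}{1-\cos(2\pi/q)},\quad \eta=\frac1{16q^3e^{2K}X^2},\quad\gamma=\frac1{9qXH}.$$

The actions are $\mathcal A=\{0,\dots,q-1\}$. The states are a root $o$ and nodes $(i,w)$. Here $i\in\{1,2\}$ is a branch, and $w\in\mathcal A^h$ is a word whose length $h\in\{0,\dots,H-1\}$ is the level.

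Action $a$ at $(i,w)$ leads to $(i,wa)$, or to $o$ if $h=H-1$. At the root there are two cases.

- With probability $1-\eta$, action $0$ leads to $(2,\emptyset)$ and every other action leads to $(1,\emptyset)$.
- With probability $\eta$, the action is ignored. One of the $H+1$ options "root, level $0$, …, level $H-1$" is drawn uniformly, and the next state is uniform within that option.

The key is $z\in\mathcal A^H$. Let $\mathrm{ag}(w)=\#\{j:w_j=z_j\}$. At a node $(i,w)$ of level $h$, set
$$m_i((i,w),a)=\mathbf 1\{a=z_{h+1}\text{ and }\mathrm{ag}(w)\ge k\}.$$
All other values of $m_1,m_2$ are zero. A complete path $w$ thus earns $(\mathrm{ag}(w)-k)_+$ hits.

The parameter is $\theta=(\theta_0,(\theta_{i,h}))\in\mathbb R^{2H+1}$. At level $h$ of branch $i$,
$$\pi_\theta(a|i,w)\propto\exp\big(K\cos(\theta_{i,h}-2\pi a/q)\big).$$
At the root, $\pi_\theta(0|o)=p=\sigma(\theta_0)$, and for $a\ne0$,
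$$\pi_\theta(a|o)=(1-p)\chi_a,\qquad \chi_a=\frac{1+\gamma\cos(\theta_0-2\pi a/(q-1))}{q-1}.$$
The small oscillation in $\chi$ keeps the Fisher information positive as $\theta_0\to-\infty$.

**Lemma 1.** *The tree scheme satisfies (P1)–(P4) for general learners. It satisfies Assumptions 1, 3 and 5 for all $r,c$ that are affine in $(m_1,m_2)$. With constants depending only on $q$ and $\delta$,*
$$G,B=O(1),\qquad d,L=O(\log T),\qquad t_{\rm mix}=O(\log^2T),\qquad 1/\mu_F=O(\log^3T).$$

### 3.2 The one-state scheme

Here the key is hidden in the policy class. Set
$$n=\lceil8\ln(2qT)\rceil,\qquad\eta=1/q,\qquad\gamma=\frac1{2q^2(q+1)X}.$$
There is one state. The actions are $a_1$, $a_2$, and *idle* actions $(j,l)$ with $0\le j\le n$ and $l\in\{0,1,2\}$. Put $m_i=\mathbf 1\{a=a_i\}$.

Fix a smooth $b:\mathbb R\to[0,1]$ with $b=0$ on $(-\infty,1/2]$ and $b(1)=1$. For $z\in\{-1,1\}^n$ and $\theta\in\mathbb R^{n+1}$, let
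$$y=\eta+(1-2\eta)\,b\Big(\frac1n\sum_{j=1}^nz_j\cos\theta_j\Big),\qquad p=y\,\sigma(\theta_0),\qquad\chi_{jl}=\frac{1+\gamma\cos(\theta_j-2\pi l/3)}{3(n+1)}.$$
The policy is
$$\pi_\theta(a_2)=p,\qquad\pi_\theta(a_1)=(1-p)y,\qquad\pi_\theta(j,l)=(1-p)(1-y)\chi_{jl}.$$

**Lemma 2.** *The one-state scheme satisfies (P1)–(P4) for parametric learners. For all $r,c$, Assumptions 1, 3 and 5 hold on all of $\mathbb R^d$, with $G,B,L=O(1)$ and $d,|\mathcal A|,1/\mu_F=O(\log T)$. When $x_2=0$, property (P3) also holds on all of $\mathbb R^d$.*

## 4 Approximation Error Analysis

This section derives the upper bounds under Assumptions 1–5. Put $\kappa=G/\mu_F$ and
$$\Delta_\lambda(\theta)=J^{\pi^*}_{r+\lambda c}-J_{r+\lambda c}(\theta).$$

**Lemma 3.** *For $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$, we have $|\Delta_\lambda(\theta)|\le\sqrt\epsilon+\kappa\|\nabla\Delta_\lambda(\theta)\|$.*

A bounded function cannot have a large gradient along a long ascent path. This removes the gradient term away from the boundary.

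**Lemma 4.** *If $\theta$ has depth at least $\rho$, then $|\Delta_\lambda(\theta)|\le\sqrt\epsilon+(5/\delta)e^{-\rho/\kappa}$ for all $\lambda\in[0,2/\delta]$.*

The next lemma sharpens Lemma 18 of [1]. The function $\varphi$ enters as the inverse of $f\mapsto2f-f/(1+f)$ on $[0,\infty)$. That map has derivative at least one, so $\varphi$ is increasing and $1$-Lipschitz.

**Lemma 5.** *If $t\ge0$ and $J^*-J_r^\pi-\frac2\delta J_c^\pi\le t$, then $-J_c^\pi\le\delta\varphi(t)$.*

**Theorem 1.** *Let $\theta$ have depth at least $\rho$, and put $t=\sqrt\epsilon+(5/\delta)e^{-\rho/\kappa}$.*

*(a) We have $J^*-J_r(\theta)\le t$ and $-J_c(\theta)\le\delta\varphi(t)$. If $\rho\ge\kappa\ln T$, then playing $\pi_\theta$ throughout gives*
$$\mathbf E[\mathrm{Reg}_T]\le T\sqrt\epsilon+O(t_{\rm mix}+1/\delta),\qquad\mathbf E[\mathrm{Vio}_T]\le T\delta\varphi(\sqrt\epsilon)+O(t_{\rm mix}).$$

*(b) Suppose that $\bar\theta$ also has depth at least $\rho$, and that $t<1$. Then $\pi^*$ is optimal for the unconstrained problem, and*
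$$J_c^{\pi^*}\ge\delta(1-t),\qquad J_c(\theta)\ge\delta(1-3t/2).$$
*In particular, if $\Theta=\mathbb R^d$, a binding constraint forces $\epsilon\ge1$. If moreover $\epsilon<4/9$, every policy in the class is strictly feasible.*

**Remark 1.** The policy in part (a) does not learn. Far from the boundary, the assumptions are strong enough that the initial policy already attains both floors. For a shallower start, the analysis in [1] bounds $J^*-J_r-\frac2\delta J_c$, averaged over its iterates, by $\sqrt\epsilon+\tilde O(T^{-1/5})$ in expectation. Lemma 5 turns that bound into the floor $\delta\varphi(\sqrt\epsilon)$ as well.

## 5 Regret and Violation Analysis

We now attach rewards and costs to the schemes. Throughout, $\delta,\epsilon\in(0,1)$ and $\zeta>0$ are fixed.

**Lemma 6.** *Let $q$ be sufficiently large in terms of $\delta,\epsilon,\zeta$. Every scheme satisfying (P1)–(P4) admits two choices of $(r,c)$, both affine in $(m_1,m_2)$. Under each choice, Assumptions 2 and 4 hold, and the class contains a feasible policy with reward at least $J^*-\zeta$. For every learner covered by (P4), some key gives*
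$$\mathbf E[\mathrm{Vio}_T]\ge T\big(\delta\varphi(\sqrt\epsilon)-\zeta\big)\tag{2}$$
*under the first choice, and some key gives*
$$\mathbf E[\mathrm{Reg}_T]\ge T\big(\sqrt\epsilon-\zeta\big)\tag{3}$$
*under the second.*

Combining Lemmas 1 and 6 gives the main result.

**Theorem 2.** *There is $C=C(\delta,\epsilon,\zeta)$ such that, for every $T\ge2$, there are two finite families of CMDPs with the following properties.*

1. *All members share the transitions and the policy class, and $\Theta$ is a half-space.*
2. *Assumptions 1–5 hold with $|\mathcal A|,G,B\le C$ and $d,L,t_{\rm mix},1/\mu_F\le C\log^3T$.*
3. *In every member, the class contains a feasible policy with reward at least $J^*-\zeta$.*
4. *Every general learner satisfies (2) on some member of the first family, and (3) on some member of the second.*

The bound (2) places no restriction on regret, and (3) places none on violation. Neither floor can therefore be traded for the other. Nor can either be lowered at the price of a remainder $T^{1-\alpha}$, with $\alpha>0$, multiplied by a polynomial in the parameters of item 2.

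The state space in Theorem 2 has size polynomial in $T$. Some growth is necessary, because tabular algorithms have no floor. The remainder in (1) depends on a hitting time $t_{\rm hit}\ge|\mathcal S|$, so it is not informative on these instances. The next theorem covers the regime $t_{\rm hit}=1$.

**Theorem 3.** *There is $C=C(\delta,\epsilon,\zeta)$ such that the following holds for every $T\ge2$. Each family below consists of one-state CMDPs satisfying Assumptions 1–5, with $G,B,L\le C$ and $d,|\mathcal A|,1/\mu_F\le C\log T$.*

*(a) With $\Theta$ a half-space, items 3 and 4 of Theorem 2 hold for parametric learners.*

*(b) With $\Theta=\mathbb R^d$, there is a family on some member of which each parametric learner satisfies (3). If $\epsilon>4/9$, there is also a family on some member of which each parametric learner satisfies*
$$\mathbf E[\mathrm{Vio}_T]\ge T\big(\delta(\tfrac32\sqrt\epsilon-1)-\zeta\big).$$

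**Remark 2.** The violation floor is the cost of finding $\bar\theta$. Take a policy with $J^*-J_r-\frac2\delta J_c\le\sqrt\epsilon$ and $J_c<0$. The mixture with $\pi_{\bar\theta}$ used in the proof of Lemma 5 is feasible and still has reward at least $J^*-\sqrt\epsilon$.

## 6 Conclusions

This paper identifies the optimal linear terms in the regret and violation bounds of [1]. The regret floor is exact, and the violation floor is exact to first order in $\sqrt\epsilon$. A strictly feasible policy inside the class does not remove the violation floor, unless it lies deep in the parameter set. In that case, for small $\epsilon$, the constraint does not bind. Zero violation for binding constraints thus needs further information, such as a known safe policy.

Two questions remain open. The first is whether Theorem 3(b) extends to general learners. The second is whether Theorem 2 holds with constant mixing time for computationally efficient learners.

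## References

[1] Q. Bai, W. U. Mondal, V. Aggarwal. Learning general parameterized policies for infinite horizon average reward constrained MDPs via primal-dual policy gradient algorithm. NeurIPS, 2024.

[2] Q. Bai, W. U. Mondal, V. Aggarwal. Regret analysis of policy gradient algorithm for infinite horizon average reward Markov decision processes. AAAI, 2024.

[3] Y. Xu, S. Ganesh, W. U. Mondal, Q. Bai, V. Aggarwal. Global convergence for average reward constrained MDPs with primal-dual actor critic algorithm. 2025.

[4] A. Satheesh, V. Aggarwal. Regret analysis of unichain average reward constrained MDPs with general parameterization. arXiv:2602.08000, 2026.

[5] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[6] D. Ding, K. Zhang, T. Başar, M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. NeurIPS, 2020.

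[7] Y. Ding, J. Zhang, J. Lavaei. On the global optimum convergence of momentum-based policy gradient. AISTATS, 2022.

[8] Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

[9] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

[10] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[11] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Q. Bai, A. S. Bedi, V. Aggarwal. Achieving zero constraint violation for constrained reinforcement learning via conservative natural policy gradient primal-dual algorithm. AAAI, 2023.

[13] L. Chen, R. Jain, H. Luo. Learning infinite-horizon average-reward Markov decision process with constraints. ICML, 2022.

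[14] K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

[15] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

## A Proofs for Lemmas in Section 3

### A.1 Proof of Lemma 1

Split the trajectory into cycles between visits to the root. Call a cycle *regular* if the root action is not ignored. The mean cycle length $\ell$ does not depend on the policy and lies in $[(1-\eta)(H+1),H+1]$. By the renewal-reward theorem,
$$M_i^\pi=\mathbf E_\pi[\text{hits in branch }i\text{ during one cycle}]/\ell.\tag{4}$$

**Ergodicity.** Under any policy, the root leads with positive probability to every state, including itself. Every state returns to the root, so the chain is irreducible and aperiodic.

From a given state, the root is reached after a deterministic time in $\{0,\dots,H\}$. Each cycle length in $\{1,\dots,H+1\}$ has probability at least $\eta/(H+1)$. Hence $(P^\pi)^{H+1}(s,o)\ge\eta/(H+1)$ for all $s$. Doeblin's bound gives $t_{\rm mix}=O(H^2/\eta)$.

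**Scores and Fisher matrix.** The policy at each state involves a single coordinate of $\theta$. Thus $F$ is diagonal, and the regression defining $\omega_{g,\theta}$ separates over coordinates. We write $\psi(a)$ for the relevant scalar score.

At a node, $|\psi|\le2K$ and $|\psi'|\le2K+K^2$. Every action has probability at least $e^{-2K}/q$. The values $\sin(\theta_{i,h}-2\pi a/q)$ have variance $1/2$ under the uniform law, so $\mathbf E\psi^2\ge K^2e^{-2K}/2$. Each level of each branch has stationary mass at least $\eta/(2(H+1)^2)$.

At the root,
$$\psi(0)=1-p,\qquad\psi(a)=-p+\xi_a\quad(a\ne0),\qquad\text{where }\xi_a=\chi_a'/\chi_a.$$
The score and its derivative are bounded by absolute constants. Since $\gamma\le1/2$,
$$|\xi_a|\le2\gamma,\qquad\sum_a\chi_a\xi_a=0,\qquad I:=\sum_a\chi_a\xi_a^2\in[\gamma^2/3,\gamma^2].$$
Therefore $\mathbf E\psi^2=(1-p)(p+I)$. On $\Theta$ we have $1-p\ge1/(q+1)$, and the root has mass $1/\ell$. This gives $1/\mu_F=O(H^3)$.

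A cycle uses each coordinate at most once. Its log-likelihood therefore has squared gradient norm at most $(H+1)G^2$ and Hessian norm at most $B$. Differentiating (4) twice shows that $M_i$ is $O(H)$-smooth. The coefficients of $r$ and $c$ are at most $2$ in absolute value, so $L=O(H)$.

**(P1).** Consider the policy that enters branch 1, always plays $z_{h+1}$ there, and never plays $z_{h+1}$ in branch 2. It maximizes the expected number of $m_1$-hits in regular cycles and in the other cycles, and it has $M_2=0$. Its value does not depend on $z$, by relabeling symbols.

It also follows that any policy with $M_1=M^*$ earns $H-k>0$ hits in every regular cycle. Such a policy avoids action $0$ at the root and plays exactly $z$ in regular cycles.

**(P2).** By the choice of $K$, setting $\theta_{i,h}=2\pi a/q$ gives action $a$ probability at least $1-1/q$. Point every coordinate at the correct symbol. A regular cycle then earns at least $H(1-3/q)$ hits in expectation.

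Taking $\theta_0=-\ln q$ selects branch 1 with probability at least $1-1/q$, and $\theta_0=\ln q$ does the same for branch 2. Since $\eta\le1/q$ and $H\ge q$, (4) gives $M_i\ge(1-1/q)^3(1-3/q)\ge1-6/q$ for the selected branch. Pointing every coordinate at a wrong symbol gives $M_1+M_2\le1/q$.

**(P3) at the nodes.** Fix $s=(i,w)$ at level $h$. Write $a^*=z_{h+1}$ and $\beta=\pi_\theta(a^*|s)$. Let $Y$ be the number of correct symbols that $\pi_\theta$ plays at later levels. Its law depends on neither $w$ nor the current action.

All continuations reach the root after the same number of steps. Up to a term independent of $a$, the action value is therefore
$$x_i\,\mathbf E\big(\mathrm{ag}(w)+\mathbf 1\{a=a^*\}+Y-k\big)_+.$$
It follows that
$$A_g^{\pi_\theta}(s,a)=x_i\,u(s)\big(\mathbf 1\{a=a^*\}-\beta\big),\qquad u(s)=\Pr(\mathrm{ag}(w)+Y\ge k).$$
Let $\bar u\in[0,1]$ be the on-policy average of $u$ over this level of this branch. Since $\mathbf E\psi=0$, the fitted value at action $a$ is
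$$x_i\,\bar u\,\frac{\beta\,\psi(a^*)\psi(a)}{\mathbf E\psi^2}.$$
We have $\pi_\theta(a|s)\psi(a)^2\le\mathbf E\psi^2$ for every $a$. At $a=a^*$, both the advantage and its fit therefore lie between $0$ and $x_i$, and the error is at most $|x_i|$. At any action, the fit is at most $|x_i|/\sqrt{\pi_\theta(a|s)}$ in absolute value, so the error is at most $2X\sqrt q\,e^K$.

**(P3) at the root.** Here the advantage is $\Gamma(\mathbf 1\{a=0\}-p)$, where $\Gamma$ is $1-\eta$ times the difference between the values of the two branches. The branches have equal length, so $|\Gamma|\le2HX$. The regression coefficient is $\Gamma p/(p+I)$. At $a\ne0$, the error is
$$\Big|\frac{\Gamma p}{p+I}(-p+\xi_a)+\Gamma p\Big|=\frac{|\Gamma|\,p\,|I+\xi_a|}{p+I}\le3\gamma|\Gamma|\le\frac2{3q}.$$

**(P3) in total.** Let $M_1^\pi=M^*$. At the nodes of regular cycles, $\pi$ plays correct symbols in branch 1. The nodes of the other cycles take up a fraction at most $\eta H/\ell\le2\eta$ of the time. Hence
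$$\mathcal E(g,\theta,\pi)^2\le x_1^2+2\eta\cdot4X^2qe^{2K}+\frac4{9q^2}\le x_1^2+\frac1{q^2}.$$

**(P4).** Run the learner in a reference environment whose feedback is computed with $m_1=m_2=0$. The at most $2T$ pairs that it visits or evaluates are independent of $z$.

A hit at $((i,w),a)$ requires $\mathrm{ag}(wa)>2H/q$. For a fixed word, this agreement is dominated by a $\mathrm{Binomial}(H,1/q)$ variable. By the Chernoff bound, a hit has probability at most $e^{-H/(3q)}\le1/(2qT)$.

With probability at least $1-1/q$, none of these pairs is a hit. On that event the real run, coupled through the same randomness, coincides with the reference run. The expected number of hits is thus at most $T/q$. ∎

### A.2 Proof of Lemma 2

**Regularity.** Assumption 1 is trivial. The quantities $y$, $1-y$ and $1-p$ are at least $\eta$. The first two derivatives of $y$, $\sigma$, $\log\sigma$ and $\log\chi_{jl}$ are bounded in operator norm, uniformly in $n$. This gives $G,B=O(1)$. Since $J_g$ is linear in the policy, $L\le G^2+B$.

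On idle actions, the score is a common vector plus $\nabla\log\chi_{jl}$, and the latter has mean zero under $\chi$. Hence
$$F\succeq(1-p)(1-y)\,\mathbf E_\chi\big[\nabla\log\chi\,\nabla\log\chi^\top\big]\succeq\frac{\eta^2\gamma^2}{3(n+1)}I.\tag{5}$$

**(P1) and (P2).** We have $M^*=1$, attained only by always playing $a_1$. Choosing $\cos\theta_j=z_j$ gives $y=1-\eta$. Then $\theta_0=-\ln q$ gives $M_1\ge1-2/q$, and $\theta_0=\ln q$ gives $M_2\ge1-2/q$. Choosing $\cos\theta_j=0$ gives $M_1+M_2\le2\eta$.

**(P3).** Write $\beta=\pi_\theta(a_1)\ge\eta^2$. The advantage is $x_1(m_1-\beta)+x_2(m_2-p)$. The fit is its $L^2(\pi_\theta)$ projection onto the span of the scores. We bound the residual of each term at $a_1$.

At $a_1$, the function $m_1-\beta$ equals $1-\beta$, and its projection equals $\beta\,\psi_\theta(a_1)^\top F^{-1}\psi_\theta(a_1)$. Both numbers lie in $[0,1]$, because $F\succeq\beta\,\psi_\theta(a_1)\psi_\theta(a_1)^\top$. The first residual is thus at most $|x_1|$, at every $\theta\in\mathbb R^d$.

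The score in coordinate $\theta_0$ is
$$\frac{1-\sigma(\theta_0)}{1-p}(m_2-p)+\xi,\qquad|\xi|\le2\gamma,$$
where $\xi$ comes from $\chi$. On $\Theta$, the function $m_2-p$ therefore lies within $L^2(\pi_\theta)$ distance $2\gamma(q+1)$ of the span. Its residual at $a_1$ is at most $2\gamma(q+1)/\sqrt\beta\le2\gamma q(q+1)$. Multiplying by $|x_2|\le X$ gives at most $1/q$.

**(P4).** Run the learner with the reference class in which $y\equiv\eta$. The at most $2T$ parameters that it plays or queries are independent of $z$. By Hoeffding's inequality, each satisfies $\frac1n\sum_jz_j\cos\theta_j\ge1/2$ with probability at most $e^{-n/8}\le1/(2qT)$.

Outside these events, the real and reference classes agree near each such parameter, so the coupled runs coincide. The reference run makes at most $2\eta T$ hits in expectation. The real run therefore makes at most $3T/q$. ∎

## B Proofs for the Approximation Error Analysis

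We use the performance difference identity and the policy gradient theorem [1, Lemmas 4 and 1]:
$$J_g^\pi-J_g(\theta)=\mathbf E_{\nu^\pi}[A_g^{\pi_\theta}],\qquad\nabla J_g(\theta)=\mathbf E_{\nu^{\pi_\theta}}[A_g^{\pi_\theta}\psi_\theta].$$
We also use that the set of pairs $(J_r^\pi,J_c^\pi)$ is convex. It is a linear image of the polytope of occupancy measures [15].

### B.1 Proof of Lemma 3

Let $g=r+\lambda c$. By the first identity and Assumption 4, $\Delta_\lambda(\theta)$ is within $\sqrt\epsilon$ of $\mathbf E_{\nu^{\pi^*}}[\psi_\theta\cdot\omega_{g,\theta}]$. By the second, $\omega_{g,\theta}=F(\theta)^{-1}\nabla J_g(\theta)$. That expectation is therefore at most $(G/\mu_F)\|\nabla J_g(\theta)\|$ in absolute value. ∎

### B.2 Proof of Lemma 4

Fix a sign, put $u=\pm\Delta_\lambda-\sqrt\epsilon$, and suppose $u(\theta)>0$. By Lemma 3, $\|\nabla u\|\ge u/\kappa$ at every point of $\Theta$ where $u>0$.

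Follow the unit vector field $\nabla u/\|\nabla u\|$ from $\theta$. The value of $u$ increases, so the field remains well defined. The curve stays in $\Theta$ at all times $\tau<\rho$. Along it, $\dot u\ge u/\kappa$, and so $u\ge u(\theta)e^{\tau/\kappa}$.

On the other hand, $u\le1+4/\delta\le5/\delta$ everywhere. Letting $\tau\to\rho$ proves the claim. ∎

### B.3 Proof of Lemma 5

Suppose $J_c^\pi=-\delta f$ with $f>0$. Mix the occupancy measure of $\pi$ with that of $\pi_{\bar\theta}$, giving the latter weight $w=f/(1+f)$. The mixture is feasible and has reward at least $J_r^\pi-w$. Hence $J^*-J_r^\pi\ge-w$. The hypothesis gives $2f-f/(1+f)\le t$, that is, $f\le\varphi(t)$. ∎

### B.4 Proof of Theorem 1

(a) Lemma 4 at $\lambda=0$ bounds the reward gap. At $\lambda=2/\delta$, together with $J_c^{\pi^*}\ge0$, it gives the hypothesis of Lemma 5.

Under a fixed policy, the expected sum of $g$ over $T$ steps differs from $TJ_g$ by at most the span of the value function. This span is $O(t_{\rm mix})$ [1, Lemma 9]. Finally, $t\le\sqrt\epsilon+5/(\delta T)$ when $\rho\ge\kappa\ln T$, and $\varphi$ is $1$-Lipschitz.

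(b) Apply Lemma 4 at $\bar\theta$, first with $\lambda=2/\delta$ and then with $\lambda=0$:
$$\tfrac2\delta J_c^{\pi^*}\ge2-\big(J^*-J_r(\bar\theta)\big)-t\ge2-2t>0.$$
If some policy had reward above $J^*$, mixing a small amount of it into $\pi^*$ would preserve feasibility and raise the reward. So $J_r(\theta)\le J^*$. Lemma 4 at $\theta$ now gives
$$\tfrac2\delta J_c(\theta)\ge\tfrac2\delta J_c^{\pi^*}+J^*-J_r(\theta)-t\ge2-3t.$$
When $\Theta=\mathbb R^d$, let $\rho\to\infty$. ∎

## C Proofs for the Regret and Violation Analysis

### C.1 Proof of Lemma 6

By (P2), $1-6/q\le M^*\le1$.

**First choice.** Fix $f\in(0,\varphi(\sqrt\epsilon))$ with $\delta f\ge\delta\varphi(\sqrt\epsilon)-\zeta/2$. Put
$$v_1=\delta f,\qquad v=v_1M^*,\qquad v_2=\frac{\delta+v_1}{1-6/q},\qquad\lambda_1=\frac{1-1/q}{v_2},$$
and define
$$r=1-\lambda_1v_1m_1-m_2,\qquad c=-v+v_1m_1+v_2m_2.$$
Since $\lambda_1v_1<1$, we have $r\in[0,1]$. As $q\to\infty$, $v_2\to\delta(1+f)<2$ and $v_2-v\to\delta<1$. For large $q$, therefore, $v_2\le2$ and $c\in[-1,1]$.

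*Assumption 2.* The parameter with $M_2\ge1-6/q$ has $J_c\ge-v+\delta+v_1\ge\delta$.

*Optimal policies.* Every policy satisfies
$$J_r^\pi+\lambda_1J_c^\pi=1-\lambda_1v-M_2^\pi/q.\tag{6}$$
A feasible policy thus has reward at most $1-\lambda_1v$. Equality holds exactly when $M_2^\pi=0$ and $J_c^\pi=0$, that is, when $M_2^\pi=0$ and $M_1^\pi=M^*$. By (P1), such a policy exists. Hence $J^*=1-\lambda_1v$, and every optimal policy has $M_1=M^*$.

*Assumption 4.* For $\lambda\in[0,2/\delta]$, the function $r+\lambda c$ has coefficients $x_1=v_1(\lambda-\lambda_1)$ and $x_2=\lambda v_2-1$. We have $|x_2|\le X$. Since $0<\lambda_1<1/\delta$,
$$|x_1|\le v_1\Big(\frac2\delta-\lambda_1\Big)\ \xrightarrow[q\to\infty]{}\ 2f-\frac f{1+f}<\sqrt\epsilon.$$
For large $q$, (P3) therefore gives Assumption 4.

*A nearly optimal feasible parameter.* For large $q$, the third parameter in (P2) has $J_c\le-v+4/q<0$. The segment joining it to $\bar\theta$ lies in $\Theta$ and contains a point with $J_c=0$. By (6), that point has reward at least $J^*-1/q$.

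*Violation.* For uniform $z$, (P4) gives
$$\mathbf E[\mathrm{Vio}_T]\ge Tv-2\cdot\frac{3T}q\ge T\Big(v_1-\frac{12}q\Big).$$
Some key attains at least this average, which proves (2) for large $q$.

**Second choice.** Put $v_1=\sqrt\epsilon-1/q$, which is positive for large $q$. Define $r=v_1m_1$ and $c\equiv\delta$.

Every policy has cost $\delta$, and the optimal policies are those with $M_1=M^*$. Property (P3), with $x_1=v_1$ and $x_2=0$, gives Assumption 4. By (P2), the class contains a policy with reward at least $J^*-6/q$. By (P4),
$$\mathbf E[\mathrm{Reg}_T]\ge T\Big(v_1M^*-\frac3q\Big)\ge T\Big(\sqrt\epsilon-\frac{10}q\Big).$$
This proves (3) for large $q$. ∎

### C.2 Proof of Theorem 3

Part (a) follows from Lemmas 2 and 6. The second choice in Lemma 6 has $x_2=0$, so by Lemma 2 it remains valid with $\Theta=\mathbb R^d$. This proves the regret claim of part (b).

For the violation claim, fix $t\in(2/3,\sqrt\epsilon)$ with $\frac32\delta(\sqrt\epsilon-t)\le\zeta/2$. Keep $y$, $\chi$ and $\eta=1/q$ from Section 3.2. Define the policy and payoffs as follows.

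| Action | Probability | Reward | Cost |
|---|---|---|---|
| $a_1$ | $\eta$ | $1$ | $\delta(1-t)$ |
| $a_2$ | $(1-\eta)y$ | $1-t$ | $\delta+5\eta$ |
| $(j,l)$ | $(1-\eta)(1-y)\chi_{jl}$ | $1-\eta$ | $\delta(1-3t/2)$ |

Take $q$ large enough that $\delta+5\eta\le1$. Assumptions 1, 3 and 5 hold on $\mathbb R^d$ as in Appendix A.2, with $(1-\eta)(1-y)$ replacing $(1-p)(1-y)$ in (5). At a parameter with $y=1-\eta$,
$$J_c\ge(1-2\eta)(\delta+5\eta)-2\eta\ge\delta,$$
so Assumption 2 holds.

Action $a_1$ is feasible and is the unique reward maximizer, so $\pi^*$ always plays it. Its score is zero. The error in Assumption 4 is therefore the absolute value of its advantage. That advantage is a convex combination of
$$0,\qquad t-\lambda(\delta t+5\eta),\qquad\eta+\lambda\delta t/2.$$
For $\lambda\in[0,2/\delta]$, all three numbers lie in $[-t-10\eta/\delta,\ t+\eta]$. This interval is contained in $[-\sqrt\epsilon,\sqrt\epsilon]$ for large $q$, so Assumption 4 holds on $\mathbb R^d$.

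The proof of (P4) in Appendix A.2 applies unchanged. For uniform $z$, a parametric learner thus plays at most $3T/q$ non-idle actions in expectation. Each changes the cost by at most $2$. Some key therefore gives
$$\mathbf E[\mathrm{Vio}_T]\ge T\Big(\delta\big(\tfrac32t-1\big)-\frac6q\Big),$$
which proves the claim for large $q$. ∎
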